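# Sharp baseline requirements for inference on risk heterogeneity with exponential-family outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparisons of risk between a small group and a large one rely on a baseline model fitted to the large group. Debiased inference usually requires this fit to converge faster than the inverse fourth root of the sample size. We determine how far the requirement can be relaxed when the outcome follows a known natural exponential family, the heterogeneity parameter has fixed dimension, and the nuisance estimates are black boxes with small errors. For a binomial outcome with $m$ trials, the minimax error has order
$$\min\big\{B,\ n_0^{-1/2}+\varepsilon\eta+B^{2m-1}\varepsilon^{\min(q,2m)}\big\}.$$
Here $n_0$ is the minority sample size, $B$ bounds the heterogeneity, $\varepsilon$ is the $L^q$ error of the baseline ($q\ge2$), and $\eta$ is the $L^2$ error of the covariate density ratio. The lower bound holds however large the majority sample is. Under a nondegeneracy condition, the result extends to other families on $\{0,\dots,m\}$, with the power of $B$ determined by the zeros of the generating polynomial. For negative binomial and several other unbounded outcomes, the last term disappears. For a scalar parameter and sup-norm baseline errors, we also find the exact constant of the last term and the optimal asymptotic variance under severe imbalance.

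## 1 Introduction

Clinical studies often ask whether an under-represented group has a different risk from otherwise similar members of a reference group. The outcome may be binary, such as death in hospital. It may also be a bounded count, such as the number of positive assessments out of $m$, or an unbounded count of events. Xu, Maity and Dubin (2026) treat these cases together. They assume that the natural parameter of the outcome is
$$\xi(X)\ \text{ in the majority group},\qquad \xi(X)+\beta^\top U\ \text{ in the minority group},\tag{1}$$
where the baseline $\xi$ is flexible and $U$ is a vector of covariates. Their Neyman orthogonal estimator is asymptotically normal when the baseline and the propensity score are each estimated with error $o(N^{-1/4})$, where $N$ is the total sample size.

Under the identity or log link, only the product of these two errors matters. Under other links, unexplained variation in $\xi$ biases the comparison even in a randomized study (Gail, Wieand and Piantadosi, 1984), and an orthogonal score retains a term quadratic in the baseline error. We ask whether this term belongs to the score or to the problem. Table 1 shows that the answer depends on the outcome.

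**Table 1.** Largest order of baseline error that permits the rate $n_0^{-1/2}$, for fixed $B$, small $\varepsilon$ and $\eta$, and $\varepsilon\eta=O(n_0^{-1/2})$.

| Outcome | Error in $L^2$ | Error in $L^{2m}$ or sup norm |
|---|---|---|
| Binary ($m=1$) | $n_0^{-1/4}$ | $n_0^{-1/4}$ |
| Binomial, $m$ trials | $n_0^{-1/4}$ | $n_0^{-1/(4m)}$ |
| Negative binomial, or gamma with shape at least 1 | no rate needed | no rate needed |

We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), in which only the accuracy of the nuisance estimates is known. The closest lower bound is that of Jin and Syrgkanis (2025). For a class of functionals of generalized regressions, they prove that the first-order rate $n^{-1/2}+\varepsilon\eta+\varepsilon^2$ is optimal. Jin, Mackey and Syrgkanis (2025) prove that first-order debiasing is optimal in the partially linear model with a binary treatment. The improvements in that paper and in Mackey, Syrgkanis and Zadik (2018) come from the treatment noise. Those of Gu et al. (2026) use the learner's function class. In our problem the treatment is binary, the learner is unavailable, and the improvement comes from the outcome law.

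Our scores are higher-order orthogonal moments in the sense of Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024, 2026). Escanciano and Terschuur (2026) study the variance cost of second-order orthogonality. What we add is the highest useful order in model (1) and lower bounds against all estimators. Our use of polynomial moment problems and Chebyshev polynomials follows work on fixed-effects logit models by Davezies, D'Haultfœuille and Laage (2021). The doubly robust odds ratio estimators of Tchetgen Tchetgen, Robins and Rotnitzky (2010) do not conflict with our bounds, because their second nuisance is the group probability given the covariates and the outcome.

The contributions are: (i) matching bounds for outcomes with $m+1$ levels, with sharp dependence on the effect size and the error norm; (ii) an exact minimax constant; (iii) removal of the baseline term for standard unbounded outcomes; and (iv) the optimal variance when the minority fraction vanishes. For a binomial outcome with $m\ge2$, (iv) gives two different sup-norm thresholds: $n_0^{-1/(2m+2)}$ for oracle efficiency and $n_0^{-1/(4m)}$ for the parametric rate.

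Section 2 presents the setup, the scores and the results. Section 3 gives closed forms for the binomial family, and Section 4 discusses limitations. The appendices contain the proofs.

## 2 Methodology

### 2.1 Problem setup

We observe independent random samples of $(X,Y)$ from the minority group ($T=0$) and the majority group ($T=1$). Their sizes are $n_0\le n_1$. Put $N=n_0+n_1$ and $p_0=n_0/N$. The covariate laws are $Q_0$ and $Q_1$, and $Q_t[\cdot]$ denotes expectation. The density ratio $r=dQ_0/dQ_1$ determines the propensity score $\pi=n_1/(n_1+n_0r)$.

Given $(X,T)$, the outcome has density
$$f_\theta(y)=\nu(y)e^{\theta y-\Psi(\theta)}$$
with respect to counting or Lebesgue measure, where $\theta$ is given by (1). The family is known and nondegenerate. We write $E_\theta$ for expectation under $f_\theta$ and $\sigma=\Psi'$ for the inverse link. The estimates $\hat\xi$ and $\hat r$ come from independent data and are treated as fixed functions.

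**Assumption 1.** There are constants $K\ge1$ and $\bar B>0$ and a compact interval $I$ such that:

1. $Q_1$ is atomless, $U=U(X)\in[-1,1]^d$ has first coordinate 1, and $Q_1[UU^\top]$ has smallest eigenvalue at least $1/K$.
2. $\hat\xi$ takes values in $I$, $1/K\le\hat r\le K$, and $Q_1[\hat r]=1$.
3. $\Psi$ is finite on a neighborhood of $\Theta=I+[-1-\bar B,1+\bar B]$.

For $0<B\le\bar B$ and $q\in[2,\infty]$, let $\mathcal P$ consist of all $(\beta,\xi,r)$ such that
$$\|\beta\|_1\le B,\qquad |\xi-\hat\xi|\le1,\qquad \|\xi-\hat\xi\|_{L^q(Q_1)}\le\varepsilon,$$
$$0\le r\le2K,\qquad Q_1[r]=1,\qquad \|r-\hat r\|_{L^2(Q_1)}\le\eta.$$
The minimax risk is
$$\mathcal R=\inf_{\hat\beta}\sup_{\mathcal P}E\|\hat\beta-\beta\|_2.$$
Our lower bounds allow the estimator to know $Q_1$, while our estimators do not use it. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $\nu,d,K,I,\bar B$.

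### 2.2 A score of order $2m$

Let $t$ be a fitted baseline value and $b$ a candidate shift. A *pair* consists of two functions $g_0(y;t,b)$ and $g_1(y;t,b)$. Its *remainder* and its *slope* are, respectively,
$$D(\theta)=E_{\theta+b}\,g_0-E_\theta\, g_1\qquad\text{and}\qquad\partial_\theta E_\theta\, g_0\big|_{\theta=t+b}.$$
The pair has *order* $j$ if $D(\theta)=O(|\theta-t|^j)$. Subtracting a common constant changes neither quantity, so pairs used for estimation are centered to have $E_tg_1=0$. The associated score is
$$S_N(\beta')=\frac1{n_0}\sum_{T_i=0}U_i\,g_0\big(Y_i;\hat\xi(X_i),\beta'^\top U_i\big)-\frac1{n_1}\sum_{T_i=1}\hat r(X_i)\,U_i\,g_1\big(Y_i;\hat\xi(X_i),\beta'^\top U_i\big).$$
With no nuisance coefficients, the score of Xu et al. is a weighted version of the order-two pair
$$g_0=y-\sigma(t+b),\qquad g_1=\frac{\sigma'(t+b)}{\sigma'(t)}\{y-\sigma(t)\}.$$

Estimation takes two steps over a compact set $\mathcal B$, which by default is $\{\|\beta'\|_1\le B\}$.

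1. Let $\tilde\beta$ minimize the norm of $\sum_{T_i=0}U_i\{Y_i-\sigma(\hat\xi(X_i)+\beta'^\top U_i)\}$.
2. Let $\hat\beta$ minimize $\|S_N\|_2$ over the points of $\mathcal B$ within a small constant distance $c_0$ of $\tilde\beta$.

Suppose now that the support of $Y$ is $\{0,\dots,m\}$. Write $z=e^\theta$ and $M(z)=\sum_y\nu(y)z^y$. Let $\rho$ be the largest multiplicity of a complex zero of $M$. In the binomial case $M=(1+z)^m$ and $\rho=m$. We use the condition
$$M(z)\text{ and }M(e^bz)\text{ have no common zero for }0<|b|\le\bar B.\tag{C}$$

**Lemma 1.** Assume (C). For each real polynomial $P$ of degree at most $2m$, there is a pair $g^P$, linear in $P$ and real analytic in $b\in[-\bar B,\bar B]$, with remainder
$$D(\theta)=\frac{b^{2\rho-1}P(z)}{M(z)M(e^bz)}.\tag{2}$$
For $b\neq0$, every pair equals some $g^P$ up to a common additive constant.

Write $g^{[k]}$ for the pair with $P=(z-e^t)^k$, and $s(t,b)$ for the slope of $g^{[2m]}$. Our score of order $2m$ uses the pair $g^{[2m]}/s$.

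**Assumption 2.** The support is $\{0,\dots,m\}$, condition (C) holds, and $s\ne0$ on $I\times[-\bar B,\bar B]$.

**Lemma 2.** Assumption 2 holds in each of the following cases.

1. The family is binomial, and $I$ and $\bar B$ are arbitrary.
2. All zeros of $M$ are real, $I$ is arbitrary, and $\bar B$ is small enough.
3. $M$ is arbitrary, $I$ avoids a set of at most $2m-2$ points determined by $M$, and $\bar B$ is small enough.

The remainder of $g^{[2m]}/s$ has leading term $\chi(t,b)(\theta-t)^{2m}$, where
$$\chi(t,b)=\frac{b^{2\rho-1}e^{2mt}}{s(t,b)M(e^t)M(e^{t+b})}.\tag{3}$$

### 2.3 Minimax risk

**Theorem 1.** Under Assumptions 1 and 2, for all $\varepsilon,\eta\le c$, $B\le\bar B$, $q\in[2,\infty]$ and $n_1\ge n_0\ge1$,
$$\mathcal R\asymp\min\Big\{B,\ n_0^{-1/2}+\varepsilon\eta+B^{2\rho-1}\varepsilon^{\min(q,2m)}\Big\}.$$
The lower bound does not require $s\neq0$.

For fixed $B$, an $L^2$ guarantee therefore cannot be weaker than $n_0^{-1/4}$ if the parametric rate is to be kept. This is so even with a known propensity score and an arbitrarily large majority sample. An $L^{2m}$ guarantee can be weakened to $n_0^{-1/(4m)}$ and no further.

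**Remark 1 (Propensity error under imbalance).** With $\hat\pi=n_1/(n_1+n_0\hat r)$, we have $|\hat\pi-\pi|\asymp p_0|\hat r-r|$. Let $N^{-1/4}\le p_0\to0$, and let the errors in $\hat\xi$ and $\hat\pi$ both have order $p_0^{1/8}N^{-1/4}$. Both are $o(N^{-1/4})$, but $\varepsilon\eta\asymp p_0^{-1/4}n_0^{-1/2}$. Thus the two rate conditions of Xu et al. do not by themselves secure the effective sample size $Np_0$ when $p_0$ decreases with $N$. Their Corollary 1, read as an iterated limit, is unaffected.

When the baseline term dominates, its constant can be found exactly.

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $d=1$ and $q=\infty$. Fix $Q_1,\hat\xi,\hat r$ and $B<\bar B$. If $\varepsilon\to0$ and $n_0^{-1/2}+\varepsilon\eta=o(\varepsilon^{2m})$, then
$$\mathcal R=(1+o(1))\,2^{1-2m}\chi_*\,\varepsilon^{2m},\qquad \chi_*=\max_{|b|\le B}\ \min_{t\in\operatorname{supp}\hat\xi(X)}|\chi(t,b)|.$$

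Infinite support removes the limit on the order.

**Theorem 3.** Suppose Assumption 1 holds and the support of $Y$ is infinite. Let $\varepsilon,\eta\le c$ and $q\in[2,\infty]$. Constants may also depend on $j$ in (a) and on $h$ in (b).

(a) For every $j\ge2$, $\mathcal R\le C\big(n_0^{-1/2}+\varepsilon\eta+\varepsilon^{\min(q,j)}\big)$.

(b) Suppose that, on a neighborhood of $\Theta$, some function $h$ has bounded second moment and satisfies $E_\theta h=e^{a\theta}$ with $a\neq0$. Then
$$\mathcal R\asymp\min\{B,\ n_0^{-1/2}+\varepsilon\eta\}.$$

Following Robbins (1956), one can take $h(y)=\nu(y-1)/\nu(y)$ and $a=1$. This meets the condition in (b) for the normal, Poisson, Conway–Maxwell–Poisson and negative binomial families, and for gamma families with shape at least 1.

### 2.4 Statistical inference

We return to finite support and take $d=1$. Let $\mathcal A_j(t,b)$ be the space of functions $g_0$ that satisfy $E_{t+b}g_0=0$ and belong to a pair of order $j$. Let $g_0^*$ be the projection of $y-\sigma(t+b)$ onto $\mathcal A_j(t,b)$ in $L^2(f_{t+b})$. Define
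$$\mathcal I_j(t,b)=E_{t+b}(g_0^*)^2,\qquad V_j(b)=1\big/Q_1\big[\hat r\,\mathcal I_j(\hat\xi,b)\big].$$

**Theorem 4.** Suppose Assumptions 1 and 2 hold with $d=1$ and $q=\infty$. Fix $Q_1,\hat\xi,\hat r,B$, a value $0<|\beta_0|<B$, and an integer $2\le j\le2m$. Let $n_0\to\infty$ and $p_0,\varepsilon,\eta\to0$.

(a) If $\sqrt{n_0}(\varepsilon^j+\varepsilon\eta)\to0$, there is an estimator such that
$$\sqrt{n_0}(\hat\beta-\beta)\to N\big(0,V_j(\beta_0)\big)$$
in distribution along every sequence in $\mathcal P$ with $\beta\to\beta_0$. The estimator depends on $\beta_0$ only through a compact interval that excludes 0 and contains $\beta_0$ in its interior.

(b) If $\sqrt{n_0}\,\varepsilon^{j-1}\to\infty$, then for every estimator and every $a>0$,
$$\lim_{L\to\infty}\liminf_{n_0\to\infty}\ \sup_{\mathcal P,\ |\beta-\beta_0|\le a}E\min\{n_0(\hat\beta-\beta)^2,L\}\ge V_j(\beta_0).$$

(c) For $j\le m+1$, $V_j(\beta_0)$ equals the known-baseline variance $1/Q_1[\hat r\,\sigma'(\hat\xi+\beta_0)]$. For a binomial outcome and $j\ge m+2$, it is strictly larger.

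Imbalance explains the break at $m+1$. Up to that order, only the majority part of the score has to be modified, and its variance is negligible. Higher orders require a change in the minority part.

**Confidence interval.** By continuity, the minority average of $\mathcal I_j(\hat\xi(X_i),\hat\beta)$ consistently estimates $1/V_j(\beta_0)$. The resulting Wald interval is asymptotically valid under the conditions of (a).

## 3 The binomial example

Let $u=\operatorname{expit}(t)$, $v=\operatorname{expit}(t+b)$ and $\Delta=v-u$. Define
$$\phi_1=\frac{\operatorname{expit}(\theta)-u}{u(1-u)},\qquad \phi_0=\frac{\operatorname{expit}(\theta+b)-v}{v(1-v)}.$$
Then $1/\phi_1=(e^{\theta-t}-1)^{-1}+u$ and $1/\phi_0=(e^{\theta-t}-1)^{-1}+v$. Hence $x=1/(\Delta\phi_0)$ and $x'=-1/(\Delta\phi_1)$ sum to one. For such numbers, the identity of Chaundy and Bullard (1960) states that
$$\sum_{k=0}^{m-1}\binom{m-1+k}{k}\big(x^mx'^k+x'^mx^k\big)=1.$$
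Divide by $(xx')^m$ and set $\gamma_i=\binom{2m-1-i}{m-1}\big/\binom{2m-2}{m-1}$. This gives
$$\sum_{i=1}^m\gamma_i\Delta^{i-1}\phi_0^i-\sum_{i=1}^m\gamma_i(-\Delta)^{i-1}\phi_1^i=\frac{(-1)^m\Delta^{2m-1}}{\binom{2m-2}{m-1}}(\phi_0\phi_1)^m.\tag{4}$$

Write $Y$ as a sum of trials $Z_1,\dots,Z_m$. An unbiased estimator of $\phi_0^i$ is the average of $\prod_{l\in A}(Z_l-v)/\{v(1-v)\}$ over subsets $A$ of size $i$, and this average depends only on $Y$. The same construction with $u$ estimates $\phi_1^i$. Substitution in the two sums of (4) gives a pair of order $2m$ and slope one.

The constant in Theorem 2 is therefore explicit:
$$\mathcal R\sim\binom{2m-2}{m-1}^{-1}\Big(\frac{\Delta_*}{2}\Big)^{2m-1}\varepsilon^{2m},\qquad\Delta_*=\max_{|b|\le B}\min_{t\in\operatorname{supp}\hat\xi(X)}|\Delta|.$$
The subset averages of different sizes are uncorrelated under $f_{t+b}$, and $\mathcal A_{2m}$ is one-dimensional. It follows that
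$$\frac{\sigma'(t+b)}{\mathcal I_{2m}(t,b)}=\sum_{i=1}^m\frac{m\gamma_i^2}{\binom mi}\big\{4u(1-u)\sinh^2(b/2)\big\}^{i-1}.$$
For $m=2$, $u=0.1$ and $b=0.5$, this ratio is about $1.011$. Under severe imbalance, relaxing the sup-norm requirement from $o(n_0^{-1/4})$ to $o(n_0^{-1/8})$ then costs about one percent in variance.

## 4 Discussion

For a binary outcome and effects of fixed size, a fourth-root condition on the baseline is unavoidable, although the relevant sample size is that of the minority. Under Assumption 2, each additional outcome level raises the attainable order by two, provided the baseline error is controlled in a strong enough norm. For the unbounded families in Theorem 3(b), only the product condition remains.

The improved estimators use the conditional law of the outcome, whereas the score of Xu et al. needs only its conditional mean. Unmodeled overdispersion can therefore bias them. The lower bounds remain valid in the larger model that restricts only the mean. We have not treated heterogeneity of growing dimension, an unknown $\nu$, or the exceptional points excluded by Assumption 2.

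## Appendix A. Algebra of pairs

**Proof of Lemma 1.** We have $E_\theta g=\sum_yg(y)\nu(y)z^y/M(z)$. Thus the possible means are exactly the ratios of a polynomial of degree at most $m$ to $M$.

Let $b\ne0$ and expand the right side of (2) in partial fractions. By (C), the two factors of its denominator are coprime. Define $-E_\theta g_1^P$ to be the sum of the principal parts at the zeros of $M$, and $E_{\theta+b}g_0^P$ to be the rest. Both are real and linear in $P$.

Let $\zeta$ be a zero of multiplicity $k$, and write $M(z)=(z-\zeta)^kM_\zeta(z)$. Note that $\zeta\ne0$. The function $P(z)/\{M_\zeta(z)M_\zeta(e^bz)\}$ is analytic near $\{\zeta\}\times[-\bar B,\bar B]$. Also,
$$(e^bz-\zeta)^{-k}=\sum_{l\ge0}\binom{-k}{l}e^{lb}\{(e^b-1)\zeta\}^{-k-l}(z-\zeta)^l.$$
Only the terms $l\le k-1$ enter the principal part of $P/\{M(z)M(e^bz)\}$ at $\zeta$. Its coefficients therefore have poles of order at most $2k-1$ at $b=0$. That order can occur only in the coefficient of $(z-\zeta)^{-1}$.

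The factor $b^{2\rho-1}$ removes these poles, so $g_1^P$ is analytic in $b$. At $b=0$,
$$E_\theta g_1^P=-\binom{-\rho}{\rho-1}\sum_\zeta\frac{P(\zeta)}{\zeta^{2\rho-1}M_\zeta(\zeta)^2(z-\zeta)},\tag{5}$$
where the sum runs over zeros of multiplicity $\rho$. By (2), $E_{\theta+b}g_0^P$ is analytic in $b$ for every $\theta$. Interpolation at $m+1$ values of $\theta$ shows that $g_0^P$ is analytic too.

For $b\ne0$, the remainder of any pair has the form (2). A pair with zero remainder has a common mean with no poles, by (C). This mean is a bounded rational function and hence constant, which proves the last claim. ∎

**Proof of Lemma 2.** The zeros of $M$ have finitely many ratios, so (C) holds for small $\bar B$. Since $D'(t)=0$, the slope of $g^{[2m]}$ can be computed from its majority member. By (5),
$$s(t,0)=e^t\binom{-\rho}{\rho-1}\sum_\zeta\frac{(\zeta-e^t)^{2m-2}}{\zeta^{2\rho-1}M_\zeta(\zeta)^2}.$$
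If the zeros are real, they are negative, and all summands have the same sign. In general, there are at most $m\le2m-1$ summands. The polynomials $(\zeta-w)^{2m-2}$ in $w$ are then linearly independent by the Vandermonde determinant, so $s(\cdot,0)$ has at most $2m-2$ zeros. Continuity proves cases 2 and 3.

For the binomial family, (C) holds for all $\bar B$. When $b\ne0$, the right side of (4) is a nonzero multiple of $(z-e^t)^{2m}/\{M(z)M(e^bz)\}$. By Lemma 1, the pair in (4) is a multiple of $g^{[2m]}$ up to an additive constant. Its slope is one, so $s(t,b)\ne0$. The value $b=0$ was covered above. ∎

**Lemma 3.** If the support has at least $j$ points, every polynomial $g_0$ belongs to a pair of order $j$ in which $g_1$ is a polynomial of degree less than $j$. If the coefficients of $g_0$ are smooth in $(t,b)$, so are those of $g_1$.

*Proof.* The ratio $\partial_\theta^if_\theta/f_\theta$ is a monic polynomial in $y$ of degree $i$. For $i<j$, these polynomials are linearly independent in $L^2(f_t)$. The equations $D^{(i)}(t)=0$ prescribe their inner products with $g_1$. This is a nonsingular linear system with smooth coefficients. ∎

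**Proof of Theorem 4(c).** Every function on $\{0,\dots,m\}$ is a polynomial. By Lemma 3, $\mathcal A_j$ therefore contains all centered functions when $j\le m+1$, and $\mathcal I_j=\sigma'(t+b)$.

In the binomial case, the mean of $y-\sigma(t+b)$ is proportional to $\phi_0=\phi_1/(1+\Delta\phi_1)$. Its coefficient of $\phi_1^{m+1}$ is $(-\Delta)^m\neq0$. Every majority mean is a polynomial of degree at most $m$ in $\phi_1$. Hence $y-\sigma(t+b)\notin\mathcal A_{m+2}$, and its projection has strictly smaller norm for every $t$. ∎

## Appendix B. Upper bounds

Call a centered pair *regular* if its slope is bounded below by a positive constant and both members are linear combinations of finitely many fixed functions with bounded second moments near $\Theta$. The coefficients must be bounded and have bounded derivatives in $(t,b)$.

**Lemma 4.** Use a regular pair, and suppose $\beta\in\mathcal B$. Let
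$$\Gamma=\sup_{\beta'\in\mathcal B}Q_0|D(\xi(X))|,$$
where $D$ is evaluated with $t=\hat\xi(X)$ and $b=\beta'^\top U$. If $c_0$ is small and $\varepsilon,\eta\le c$, then
$$E\|\hat\beta-\beta\|_2\le C(n_0^{-1/2}+\varepsilon\eta+\Gamma).$$
The constants also depend on the regularity bounds.

*Proof.* Let $Z=\sup_{\mathcal B}\|S_N-ES_N\|_2$. The summands are Lipschitz in a bounded $d$-dimensional parameter, with square-integrable envelope and Lipschitz constant. The maximal inequality for such classes gives $EZ\le Cn_0^{-1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

We have the exact decomposition
$$ES_N(\beta')=Q_0\big[U(E_{\xi+\beta^\top U}g_0-E_{\xi+\beta'^\top U}g_0)\big]+Q_0[UD(\xi)]+Q_1[U(r-\hat r)E_\xi g_1].$$
Centering gives $|E_\xi g_1|\le C|\xi-\hat\xi|$, so the last term is $O(\varepsilon\eta)$. The second derivative of $\theta\mapsto E_\theta g_0$ is bounded on $\Theta$. Writing $s_g$ for the slope, we obtain
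$$ES_N(\beta')=\big\{Q_0[s_gUU^\top]+O(\varepsilon+\|\beta'-\beta\|_2)\big\}(\beta-\beta')+Q_0[UD(\xi)]+O(\varepsilon\eta).\tag{6}$$
The smallest eigenvalue of $Q_0[UU^\top]$ is at least $K^{-2}-d\eta$. Thus the matrix in braces has a bounded inverse when $\|\beta'-\beta\|_2\le2c_0$.

The normalized preliminary score has mean $A(\beta-\beta')+O(\varepsilon)$, where $A\succeq cI_d$ because $\sigma'\ge c$ on $\Theta$. The same maximal inequality and Markov's inequality give $\|\tilde\beta-\beta\|_2\le c_0/2$ outside an event of probability at most $Cn_0^{-1/2}$. When this bound holds, $\beta$ is feasible in the second step, so $\|S_N(\hat\beta)\|_2\le\|S_N(\beta)\|_2$. By (6),
$$\|\hat\beta-\beta\|_2\le C(Z+\varepsilon\eta+\Gamma).\tag{7}$$
On the exceptional event the loss is bounded. ∎

We will also use the following consequence. Let $d=1$, let $\beta$ be bounded away from the endpoints of the interval $\mathcal B$, and let $\varepsilon\eta+\Gamma\to0$. When $Z$ is below a small constant, (6) shows that the continuous function $S_N$ changes sign within $c_0/2$ of $\beta$. Hence
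$$S_N(\hat\beta)=0\quad\text{with probability at least }1-Cn_0^{-1/2}.\tag{8}$$

**Upper bounds in Theorems 1 and 3.** The zero estimator has risk at most $B$. Since $r\le2K$ and $|\xi-\hat\xi|\le1$,
$$Q_0|\xi-\hat\xi|^j\le2K\varepsilon^{\min(q,j)}.$$
For Theorem 1, the centered pair $g^{[2m]}/s$ is regular by Lemma 1, and it satisfies $|D(\theta)|\le CB^{2\rho-1}|\theta-t|^{2m}$. For Theorem 3(a), apply Lemma 3 to $g_0=y-\sigma(t+b)$. For Theorem 3(b), take
$$g_0=\frac{e^{-a(t+b)}h-1}{a},\qquad g_1=\frac{e^{-at}h-1}{a},$$
which has slope one and zero remainder. Lemma 4 gives all three bounds. ∎

**Upper bound in Theorem 2.** Let $x_1,\dots,x_{2m}$ be the zeros of the Chebyshev polynomial $T_{2m}$, so that $|\prod_i(x-x_i)|\le2^{1-2m}$ on $[-1,1]$. For fixed $L>0$, set
$$P(z)=\prod_i(z-e^{t+\varepsilon x_i}),\qquad \omega(t,b)=\big|\chi(t,b)/b^{2\rho-1}\big|^{-L}.$$
By (3), $\omega$ is smooth and positive, including at $b=0$.

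Use the centered pair $\omega g^P/s$ with $\mathcal B=[-\bar B,\bar B]$. It is regular uniformly for small $\varepsilon$, with slope $\omega(1+O(\varepsilon))$. For $|\theta-t|\le\varepsilon$,
$$|D(\theta)|\le\omega|\chi|\,2^{1-2m}\varepsilon^{2m}(1+O(\varepsilon)).$$
The hypotheses imply $\eta\to0$. Combining (6), (7) and (8) gives, uniformly over $\mathcal P$,
$$E|\hat\beta-\beta|\le2^{1-2m}\varepsilon^{2m}\,\frac{Q_1[\hat r\,\omega|\chi|]}{Q_1[\hat r\,\omega]}+o(\varepsilon^{2m}),$$
where $\omega$ and $\chi$ are evaluated at $(\hat\xi(X),\beta)$. As $L\to\infty$, the ratio decreases to the minimum of $|\chi(t,\beta)|$ over the support of $\hat\xi(X)$. The ratio and its limit are continuous in $\beta$, so convergence is uniform by Dini's theorem. ∎

**Proof of Theorem 4(a).** Let $\mathcal B$ be the stated interval, intersected with $[-B,B]$. By Lemma 1, the centered functions $g_0^{[k]}$, $j\le k\le2m$, span $\mathcal A_j$. By Lemma 3, those with $m+1\le k\le2m$ span the $m$-dimensional space of all centered functions, so they are linearly independent.

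Thus $\mathcal A_j$ has a basis that is smooth in $(t,b)$, and $g_0^*$ belongs to a smooth pair of order $j$. Its slope is
$$E_{t+b}[g_0^*\{Y-\sigma(t+b)\}]=\mathcal I_j\ge\mathcal I_{2m}>0,$$
where positivity follows from $s\ne0$. The pair is regular and has $\Gamma=O(\varepsilon^j)$. Lemma 4 gives $\hat\beta-\beta=O_p(n_0^{-1/2})$.

The centered majority process is $O_p(n_1^{-1/2})=o_p(n_0^{-1/2})$. By the maximal inequality applied to increments, the centered minority process changes by $o_p(n_0^{-1/2})$ between $\beta$ and $\hat\beta$. Equations (6) and (8) now give
$$\sqrt{n_0}(\hat\beta-\beta)=\frac{V_j(\beta_0)}{\sqrt{n_0}}\sum_{T_i=0}\big\{g_0^*(Y_i;\hat\xi(X_i),\beta)-Eg_0^*\big\}+o_p(1).$$
The summands are bounded, and their variance tends to $1/V_j(\beta_0)$. The Lindeberg theorem completes the proof. ∎

## Appendix C. Lower bounds

### C.1 Two constructions

The first lemma lets the nuisance functions depend on an unobserved variable. It is a version of the usual fine-partition argument; see, for example, Balakrishnan et al. (2023).

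A *latent specification* consists of a vector $\beta$ with $\|\beta\|_1\le B$, a measurable function $\xi(x,w)$ for $w\in[0,1]$, and a probability density $\varrho$ on $[0,1]$. We require that:

- $|\xi(x,w)-\hat\xi(x)|\le F(w)\le1$, where either $F\le\varepsilon$, or $q<\infty$ and $K\int F^q\le\varepsilon^q$.
- $\varrho\le2$ and $K\int(\varrho-1)^2\le\eta^2$.

In the majority, draw $X\sim Q_1$ and an independent uniform $W$. In the minority, draw $X\sim\hat rQ_1$ and an independent $W\sim\varrho$. Generate $Y$ from (1) with baseline $\xi(X,W)$, and discard $W$.

**Lemma 5.** For any estimator and nonnegative loss, the risk under a latent specification is at most the supremum of the risks over members of $\mathcal P$ with the same $\beta$.

*Proof.* Since $\hat rQ_1$ is atomless, there is a measurable $u(X)$ that is uniform on $[0,1)$ under this law. For an integer $J$, draw independent uniform variables $O_0,\dots,O_{J-1}$ and put
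$$w(x)=\big(Ju(x)+O_{\lfloor Ju(x)\rfloor}\big)\bmod1.$$
For every realization of the $O$'s, $w(X)$ is uniform under $\hat rQ_1$. Because $1/K\le\hat r\le K$, the baseline $\xi(x,w(x))$ and the ratio $\hat r(x)\varrho(w(x))$ define a member of $\mathcal P$.

If the sample values $\lfloor Ju(X_i)\rfloor$ are distinct, the $w(X_i)$ are independent and uniform under the law of the $O$'s. On this event, the averaged sample density equals the density under the latent specification. The complement has probability at most $KN^2/J$ under the latter, which therefore bounds the total variation distance. Let $J\to\infty$ for bounded losses, and use monotone convergence in general. ∎

The second lemma changes the minority outcome law while leaving the majority law exactly as it was. This is why $n_1$ does not enter the lower bounds. Put $s_i=\cos(i\pi/(2m))$ for $0\le i\le2m$, so that $s_m=0$.

**Lemma 6.** Assume (C). Let $t\in I$, $0<|b|\le\bar B$, $0<h\le1$ and $\theta_i=t+hs_i$. Let $\psi$ be a function on $\{0,\dots,m\}$ with $\sum_y\psi(y)=0$, and put $\lambda_k=\sum_y\psi(y)g_0^{[k]}(y)$. There are weights $H_i$ such that
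$$\sum_iH_if_{\theta_i}=0,\qquad\sum_iH_if_{\theta_i+b}=\psi,\qquad |H_i|\le C|b|^{1-2\rho}\sum_{k=0}^{2m}|\lambda_k|h^{-k}.$$
In particular, $\sum_iH_i=0$.

*Proof.* Let $\ell_i(z)=\sum_k\ell_{ik}(z-e^t)^k$ be the Lagrange polynomials at the nodes $z_i=e^{\theta_i}$. The nodes lie within $Ch$ of $e^t$ and are at least $ch$ apart, so $|\ell_{ik}|\le Ch^{-k}$. Define
$$H_i=b^{1-2\rho}M(z_i)M(e^bz_i)\sum_k\ell_{ik}\lambda_k.\tag{9}$$
These weights satisfy the stated bound.

Take any pair $g$, with remainder (2) for some $P$. Linearity and the identity $P=\sum_iP(z_i)\ell_i$ give
$$\sum_iH_iD(\theta_i)=\sum_y\psi(y)g_0^P(y)=\sum_y\psi(y)g_0(y).$$
The last equality holds because $g_0-g_0^P$ is constant. Taking one member of the pair to be an indicator and the other to be zero gives the two identities. ∎

### C.2 Lower bounds in Theorems 1 and 3

Only the first coordinate of $\beta$ will be nonzero. If two latent specifications have the same observed law and their parameters differ by $\delta$, then Lemma 5 and the triangle inequality give $\mathcal R\ge\delta/2$.

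*The sampling term.* Take $\xi=\hat\xi$ and $r=\hat r$. The shifts $0$ and $\delta$ give sample laws with Kullback–Leibler divergence at most $Cn_0\delta^2$. Le Cam's two-point inequality yields $\mathcal R\ge c\min(B,n_0^{-1/2})$.

*The product term.* Put $h=\varepsilon/2$ and $\delta=\min(B,c\varepsilon\eta)\le h$. Define the densities
$$a(x)=h^{-1}\cos^2(\pi x/(2h))\,\mathbf 1\{|x|\le h\},\qquad a_\pm(x)=a(x\pm\delta),\qquad\bar a=\tfrac12(a_++a_-).$$
Let $\zeta(w)$ be the quantile function of $\bar a$. Take
$$\xi(x,w)=\hat\xi(x)+\zeta(w),\qquad \varrho_\pm(w)=(a_\pm/\bar a)(\zeta(w)),$$
with shifts $\pm\delta$. Then $|\zeta|\le\varepsilon$ and $\varrho_\pm\le2$. Moreover,
$$\int(\varrho_\pm-1)^2\le\int(\sqrt{a_+}-\sqrt{a_-})^2\le4\delta^2\|(\sqrt a)'\|_2^2=\frac{\pi^2\delta^2}{h^2}\le\frac{\eta^2}K.$$
Both specifications are therefore allowed. Their majority laws agree. Their minority laws also agree, because $\zeta(W)\pm\delta$ has density $a$ in both cases. Hence $\mathcal R\ge c\min(B,\varepsilon\eta)$.

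These two steps apply to any outcome family and complete Theorem 3(b).

*The baseline term.* Choose
$$(\tau,h)=\begin{cases}(1,\varepsilon),&q\ge2m,\\(\varepsilon^q/(2K),\,1),&q<2m.\end{cases}$$
At each $x$, use the nodes of Lemma 6 with $t=\hat\xi(x)$ and $b=B$. Give them the probabilities
$$\mu_i=(1-\tau)\mathbf 1\{i=m\}+\tau/(2m+1).$$
Put $\delta=c\tau h^{2m}B^{2\rho-1}\le B$ and
$$\psi=\sum_i\mu_i(f_{\theta_i+B-\delta}-f_{\theta_i+B}).$$
The functions $g_0^{[k]}$ are uniformly bounded by Lemma 1, so $|\lambda_k|\le C\delta$. For small $c$, Lemma 6 gives $|H_i|\le\tau/(2m+1)$. Thus $\mu+H$ is a probability vector.

Compare the mixing law $\mu$ with shift $B-\delta$ and the mixing law $\mu+H$ with shift $B$, taking $\varrho=1$ in both. By Lemma 6, their outcome laws coincide at every $x$ in both groups.

Realize each mixing law by partitioning $[0,1]$ into consecutive intervals, with the interval for the central node placed last. The weights are continuous in $t$, so $\xi(x,w)$ is measurable. The noncentral nodes have total mass at most $2\tau$. We may therefore take $F(w)=h\mathbf 1\{w\le2\tau\}$, which meets the requirement in either case. It follows that
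$$\mathcal R\ge\delta/2\ge cB^{2\rho-1}\varepsilon^{\min(q,2m)}.$$
The three bounds together prove Theorem 1. ∎

### C.3 Lower bound in Theorem 2

Choose $b\ne0$ attaining $\chi_*$, and fix $0<\gamma<1$. Put
$$\delta=(1-\gamma)2^{2-2m}\chi_*\varepsilon^{2m},\qquad b'=b-\delta\operatorname{sign}b.$$
Let $w_i=1/\prod_{l\ne i}(s_i-s_l)$. Taking the divided differences of $1$ and $T_{2m}$ gives $\sum_iw_i=0$ and $\sum_i|w_i|=2^{2m-1}$. The sign of $\chi(\cdot,b)$ is constant on $I$. We can therefore write
$$\operatorname{sign}\{(b'-b)\chi\}\,w=2^{2m-2}(\mu^+-\mu^-)$$
for probability vectors $\mu^\pm$ that do not depend on $t$.

Set $\mu_i=(1-\gamma)\mu_i^-+\gamma/(2m+1)$. Apply Lemma 6 with $h=\varepsilon$ and $\psi=\sum_i\mu_i(f_{\theta_i+b'}-f_{\theta_i+b})$. Uniformly in $t$,
$$\lambda_k=O(\delta),\qquad\lambda_{2m}=(b'-b)\{s(t,b)+O(\varepsilon)\},\qquad\ell_{i,2m}=\frac{w_i(1+O(\varepsilon))}{e^{2mt}\varepsilon^{2m}}.$$
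By (3) and (9),
$$H_i=(1-\gamma)\frac{\chi_*}{|\chi(t,b)|}(\mu_i^+-\mu_i^-)+O(\varepsilon).$$
On the support of $\hat\xi(X)$ we have $|\chi(t,b)|\ge\chi_*$, so $\mu+H\ge0$ for small $\varepsilon$. With $\varrho=1$, the specifications $(\mu,b')$ and $(\mu+H,b)$ have the same observed law. Hence $\mathcal R\ge\delta/2$. Let $\gamma\downarrow0$. ∎

### C.4 Proof of Theorem 4(b)

Use Lemma 6 with $t=\hat\xi(x)$, $b=\beta_0$ and $h=\varepsilon$, and let $\mu$ be uniform on the nodes. For fixed $v\in\mathbb R$, take
$$\psi(y)=-\frac v{\sqrt{n_0}}f_{t+\beta_0}(y)\{y-\sigma(t+\beta_0)-g_0^*(y)\}.$$
The expression in braces is orthogonal to the constants and to $\mathcal A_j$. Hence $\sum_y\psi(y)=0$, and $\lambda_k=0$ for $k\ge j$. It follows that
$$\max_i|H_i|=O\big(n_0^{-1/2}\varepsilon^{-(j-1)}\big)\to0.$$
For large $n_0$, the mixing law $\mu+H$, the shift $\beta_0+v/\sqrt{n_0}$ and $\varrho=1$ form a latent specification. Its majority law does not depend on $v$.

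Let $\bar f_v(y\mid x)$ be its minority outcome law. Since $\mu+H$ is a probability law supported within $\varepsilon$ of $t$,
$$\bar f_v=\bar f_0+\psi+\frac v{\sqrt{n_0}}f_{t+\beta_0}\{y-\sigma(t+\beta_0)\}+o(n_0^{-1/2})$$
uniformly in $(x,y)$. Also $\bar f_0\to f_{t+\beta_0}$ uniformly. Therefore
$$\bar f_v/\bar f_0=1+vn_0^{-1/2}\{g_0^*+o(1)\}.$$
This ratio has mean exactly one under $\bar f_0$. Expanding its logarithm shows that the sample experiments are locally asymptotically normal in $v$, with information $1/V_j(\beta_0)$.

For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for any estimators $\hat v$,
$$\sup_{A\text{ finite}}\liminf\max_{v\in A}E_v\min\{(\hat v-v)^2,L\}\ge E\min(G^2,L),\qquad G\sim N(0,V_j(\beta_0)).$$
Take $\hat v=\sqrt{n_0}(\hat\beta-\beta_0)$, apply Lemma 5, and let $L\to\infty$. ∎

## References

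Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chaundy, T. W. and Bullard, J. E. (1960). John Smith's problem. *Mathematical Gazette*, 44.

Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71.

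Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. arXiv:1711.00342.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, 1.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

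Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83.

Xu, M., Maity, S. and Dubin, J. (2026). Robust inference for risk heterogeneity under group imbalance. arXiv:2606.00797.
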